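# Frugal nonexpansive splitting of two accretive operators: exactness and optimal bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, the inclusion $0\in T_1x+T_2x$ can be decoupled by a multiplier. It can also be rewritten as a fixed point problem for a nonexpansive mapping that evaluates each resolvent once. We ask whether either reformulation exists for all m-accretive operators in a real Banach space $E$. We allow any Banach state space and any continuous operations around the two resolvent evaluations. The norm, the operations and the constant step sizes must be independent of the operators. The *bias* of such a nonexpansive scheme is the normalized gap between its two resolvent outputs in the viscosity limit.

If $\dim E\ge3$, the infimum of the bias is zero exactly when $E$ is a Hilbert space. For $L_p$ spaces of dimension at least three, $1<p<\infty$, it has the exact order $(1-2/p)^2$. The backward-backward scheme has optimal bias in $\ell_1$. It is optimal within a factor of two unless $E$ is $q$-uniformly smooth for some $q>1$. Finally, if $\dim E\ge2$, a fixed continuous multiplier coupling can give an equivalent accretive inclusion in a uniformly smooth product space only when $E$ is a Hilbert space.

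**Keywords:** accretive operator; resolvent splitting; viscosity approximation; $q$-uniformly smooth space; characterization of Hilbert spaces

## 1 Introduction

Evolution equations, variational inequalities and convex programs often lead to an inclusion
$$0\in T_1x+T_2x \tag{1.1}$$
in which each operator is tractable but the sum is not. Splitting methods for this problem go back to Lions and Mercier [2] and Passty [3]. Forward-backward methods for accretive operators were studied in [4] in uniformly convex and $q$-uniformly smooth spaces. In [1], a viscosity version with errors is shown to converge strongly without uniform convexity. In both papers one of the operators is inverse strongly accretive.

Section 4 of [1] recalls, in Euclidean spaces only, a device used by Tseng [5] for two arbitrary maximal monotone operators; see also [6]. One introduces a multiplier $y$ and replaces (1.1) by $0\in Az+Bz$, where
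$$A(x_1,x_2,y)=(y,-y,x_2-x_1),\qquad B(x_1,x_2,y)=T_1x_1\times T_2x_2\times\{0\}. \tag{1.2}$$
The main theorem of [1] holds in Banach spaces, so it is natural to ask whether this device does too. More generally, can (1.1) be split in a Banach space while keeping both its solutions and the nonexpansiveness on which viscosity methods depend?

For Hilbert spaces, Ryu [7] began the classification of *frugal* splittings, which evaluate each resolvent once per iteration. It was continued by Malitsky and Tam [8] and by Åkerman, Chenchene, Giselsson and Naldi [9]. These works combine the resolvents linearly, with scalar coefficients.

In Banach spaces the usual proof for the Douglas–Rachford method breaks down. If all reflected resolvents are nonexpansive, then Birkhoff orthogonality implies isosceles orthogonality, and the space is a Hilbert space [11]. Related rigidity results concern radial retractions [12] and extensions of accretive sets [13]. They leave open whether another formula, extra variables or another norm could succeed. The backward-backward mapping $J_r^{T_2}J_r^{T_1}$ is always nonexpansive, but its fixed points solve a regularized problem [10].

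We attach to $E$ a number $\beta(E)\in[0,1]$, the infimum of the bias of frugal nonexpansive schemes. It is normalized so that the backward-backward scheme has bias $1$. We prove the following.

1. If $\dim E\ge3$, then $\beta(E)=0$ if and only if $E$ is a Hilbert space.
2. If $1<p<\infty$ and $\dim L_p\ge3$, then $\beta(L_p)$ lies between two absolute multiples of $(1-2/p)^2$. The upper bound comes from explicit schemes.
3. If $\beta(E)<1/2$, then $E$ is $q$-uniformly smooth for some $q>1$. Moreover, $\beta(\ell_1)=1$.
4. If $\dim E\ge2$ and $E$ is not a Hilbert space, then (1.2) has no accretive counterpart in a uniformly smooth product space, even with a continuous nonlinear $A$.

The main step is to show that a nonexpansive scheme remains nonexpansive when its resolvents are replaced by averages of rank-one projections of norm one. Outside Hilbert spaces, such averages can have negative eigenvalues.

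Section 2 contains the definitions and lemmas. Section 3 proves statements 1–3. Section 4 treats exact fixed point reformulations and proves statement 4.

## 2 Preliminaries

All Banach spaces are real. A *norming functional* of $x\ne0$ is a functional $g$ with $\|g\|=1$ and $g(x)=\|x\|$. The modulus of smoothness of $E$ is
$$\rho_E(t)=\sup\{\tfrac12(\|x+h\|+\|x-h\|)-1:\ \|x\|=1,\ \|h\|\le t\}.$$
The space is *uniformly smooth* if $\rho_E(t)=o(t)$ as $t\to0$, and *$q$-uniformly smooth* if $\rho_E(t)\le ct^q$ for some $c$.

An operator $T\subset E\times E$ is *accretive* if $\|x-x'\|\le\|x-x'+t(u-u')\|$ for all $u\in Tx$, $u'\in Tx'$ and $t>0$. Equivalently, when $x\ne x'$, some norming functional of $x-x'$ is nonnegative at $u-u'$. The operator is *m-accretive* if, in addition, $I+rT$ is onto for one, hence every, $r>0$. Its resolvent is $J_r^T=(I+rT)^{-1}$. Two basic examples are
$$C_w=E\times\{w\},\qquad N_d=\{d\}\times E,$$
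whose resolvents are $a\mapsto a-rw$ and $a\mapsto d$.

A *scheme* on $E$ consists of a Banach space $Z$, step sizes $r_1,r_2>0$, a strict contraction $f:Z\to Z$, and continuous mappings
$$K_1:Z\to E,\qquad K_2:Z\times E\to E,\qquad \Phi:Z\times E\times E\to Z.$$
Given mappings $R_1,R_2:E\to E$ and a point $z\in Z$, put
$$a_1=K_1z,\quad x_1=R_1a_1,\quad a_2=K_2(z,x_1),\quad x_2=R_2a_2,\quad Fz=\Phi(z,x_1,x_2), \tag{2.1}$$
and $u_i=(a_i-x_i)/r_i$. For a pair $(T_1,T_2)$ of m-accretive operators we take $R_i=J_{r_i}^{T_i}$, so that $u_i\in T_ix_i$. The scheme is *nonexpansive* if $F$ is nonexpansive for every such pair. Each pair then has a *viscosity path*, defined by
$$z_t=tf(z_t)+(1-t)Fz_t,\qquad 0<t<1.$$

A *test pair* is $(C_w,N_d)$ or $(N_d,C_w)$. Its sum has the unique zero $d$, and $w$ plays the role of the multiplier. The *bias* of a nonexpansive scheme is the infimum of all $b\ge0$ such that, along the viscosity path of every test pair,
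$$\lim_{t\to0}(u_1+u_2)=0,\qquad \limsup_{t\to0}\|x_1-x_2\|\le b\,\frac{r_1+r_2}{2}\,\|w\|. \tag{2.2}$$
The bias is infinite if there is no such $b$. We write $\beta(E)$ for the infimum of the biases of all nonexpansive schemes on $E$.

A gap $x_1\ne x_2$ at a fixed point cannot be repaired by postprocessing the values (2.1). These values do not change when $T_i$ is replaced by $N_{x_i}$ or by $C_{u_i}$. So they occur both for a problem whose only solution is $x_1$ and for a problem whose only solution is $x_2$.

We need four known results and three further lemmas.

**Lemma 2.1** [14, 15] *Let $F:Z\to Z$ be nonexpansive with a fixed point. Then its viscosity path is bounded, and $z_t-Fz_t\to0$ as $t\to0$. If $Z$ is uniformly smooth, then $z_t$ converges strongly to a fixed point. In that case $z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)Fz_n$ converges to the same point whenever $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

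**Lemma 2.2** [14, 16] *Let $Z$ be uniformly smooth, let $A:Z\to Z$ be continuous and accretive, and let $B$ be m-accretive. Then $A+B$ is m-accretive. If it has a zero, then the solution of $0\in\lambda z+Az+Bz$ converges strongly to a zero as $\lambda\downarrow0$.*

**Lemma 2.3** [17] *A three-dimensional normed space in which every two-dimensional subspace is the range of a norm-one linear projection is Euclidean.*

**Lemma 2.4** [18] *For every continuous $\gamma:[0,1]\to\mathbb R^n$ there are $0=s_0\le\dots\le s_{n+1}=1$ and signs $\epsilon_i=\pm1$ such that $\sum_{i=1}^{n+1}\epsilon_i(\gamma(s_i)-\gamma(s_{i-1}))=0$.*

This is the Hobby–Rice theorem. Pinkus's proof needs only continuity: apply the Borsuk–Ulam theorem on $S^n$ to the sum, with $s_i=\omega_1^2+\dots+\omega_i^2$ and $\epsilon_i=\operatorname{sgn}\omega_i$.

Let $\mathcal P$ consist of the zero operator and all projections $h\mapsto e^*(h)e$, where $\|e\|=1$ and $e^*$ is a norming functional of $e$. Let $\mathcal Q$ be the convex hull of $\mathcal P$. Then $\mathcal Qa=\{Qa:Q\in\mathcal Q\}$ is a convex set containing $0$.

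**Lemma 2.5**

(1) *For $P\in\mathcal P$, $c\in E$ and $r>0$, the mapping $a\mapsto c+Pa$ equals $J_r^T$ for some m-accretive $T$.*

(2) *Let $x=\sum\pi_ky_k$ be a convex combination of nonzero vectors with norming functionals $g_k$. If all $g_k(a)>0$ and*
$$\sum_k\pi_k\frac{g_k(a-y_k)}{g_k(a)}\ge0, \tag{2.3}$$
*then $x\in\mathcal Qa$. In particular, $x\in\mathcal Qa$ if $g(a-x)\ge0$ for some norming functional $g$ of $x$.*

(3) *The set $\mathcal Qa$ contains the closed ball with center $a/2$ and radius $\|a\|/6$.*

*Proof* (1) For $P=0$ take $T=N_c$. Otherwise put $Ra=c+Pa$ and $T=\{(Ra,(a-Ra)/r):a\in E\}$. The difference of two points of $T$ lies in $\mathbb Re\times\ker e^*$, so $T$ is accretive. By construction, $I+rT$ is onto and $J_r^T=R$.

(2) We have $x=\sum\lambda_kg_k(a)y_k/\|y_k\|$ with $\lambda_k=\pi_k\|y_k\|/g_k(a)\ge0$. Condition (2.3) says that $\sum\lambda_k\le1$.

(3) Let $a\ne0$ and $x=a/2+h$ with $\|h\|\le\|a\|/6$. Then $\|x\|\ge\|a\|/3\ge2\|h\|$ and $a-x=x-2h$. Hence $g(a-x)\ge0$ for every norming functional $g$ of $x$. ∎

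**Lemma 2.6** *If $\dim E\ge3$ and $E$ is not a Hilbert space, then some $Q\in\mathcal Q$ has a negative eigenvalue.*

*Proof* The space $E$ has a non-Euclidean subspace of dimension three, and norming functionals on that subspace extend to $E$. We may therefore assume that $\dim E=3$.

Suppose that no $Q\in\mathcal Q$ has a negative eigenvalue, and let $v\ne0$. Then $0$ is not an interior point of $\mathcal Qv$, so some nonzero $\ell\in E^*$ is nonnegative on $\mathcal Qv$. Lemma 2.5(3) gives $\ell(v)>0$.

Let $h\in\ker\ell$ and $s\ne0$, and let $g$ be a norming functional of $h+sv$. Then $g(v)\ell(h+sv)\ge0$, that is, $sg(v)\ge0$. Now $g(v)$ is a subgradient of the convex function $s\mapsto\|h+sv\|$, so this function is minimal at $0$. Thus the projection onto $\ker\ell$ along $v$ has norm one. Its adjoint projects $E^*$ onto the annihilator of $v$. Since $v$ is arbitrary, Lemma 2.3 shows that $E^*$ is Euclidean, a contradiction. ∎

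For the last lemma, put $\delta=|p-2|$, $j(s)=|s|^{p-2}s$ and $H(z)=|z|^p/p$ for $z\in\mathbb R^2$. For a fixed real $v$, put
$$k(s)=(v^2+s^2)^{(p-2)/2},\qquad G(s)=k(s)s^2.$$
When $v=s=0$, the products $k(s)v$, $k(s)s$ and $G(s)$ are read as zero.

**Lemma 2.7** *There are absolute constants $\delta_0\in(0,1/4]$ and $c,M>0$ such that the following hold for $0<\delta\le\delta_0$. For all $z,h\in\mathbb R^2$,*
$$|\nabla H(z+h)-\nabla H(z)|\le c(|z|^2+|h|^2)^{(p-2)/2}|h|. \tag{2.4}$$
*For all real $v,y,\xi$,*
$$\Big(\frac y\delta-\xi\Big)j(v+\xi)-\frac y\delta\,j(v)+k(y)\Big(v-\frac y\delta\Big)\xi\le MG(y)-\tfrac14G(\xi). \tag{2.5}$$

*Proof* Write $\Lambda(t)=\max\{t,1/t\}$. For $\delta\le1/4$ and $t>0$ we have
$$\Lambda(t)^{-1/4}\le t^{p-2}\le\Lambda(t)^{1/4},\qquad |t^{p-2}-1|\le\delta\Lambda(t)^{1/4}\log\Lambda(t)\le4\delta\Lambda(t)^{1/2}. \tag{2.6}$$

The integral $\int_0^1\Lambda(|z+sh|)^{1/2}ds$ is bounded on the set $|z|^2+|h|^2=1$. Indeed, $|z+sh|\le\sqrt2$ there. If $|h|\le1/2$, then $|z+sh|\ge1/3$. Otherwise $|z+sh|\ge|s-s_0|/2$ for some real $s_0$.

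We integrate $\|\nabla^2H(z)\|\le\frac54|z|^{p-2}$ and $j'(s)=(p-1)|s|^{p-2}$ along segments and use homogeneity. This gives (2.4) and, for $\chi=j(v+\xi)-j(v)$,
$$|\chi-k(\xi)\xi|\le c\delta k(\xi)|\xi|. \tag{2.7}$$
Choose $\delta_0$ with $c\delta_0\le1/2$. Then $\xi\chi\ge G(\xi)/2$.

The left side of (2.5) equals
$$\frac y\delta\big(\chi-k(y)\xi\big)+\xi\big(k(y)v-j(v)\big)-\xi\chi. \tag{2.8}$$
So (2.5) holds if $y\xi=0$. Otherwise put $\tau=|\xi/y|$. The ratio $(v^2+\xi^2)^{1/2}/(v^2+y^2)^{1/2}$ lies between $1$ and $\tau$. Hence (2.6) yields
$$\Lambda(\tau)^{-1/4}\le\frac{k(\xi)}{k(y)}\le\Lambda(\tau)^{1/4},\qquad |k(\xi)-k(y)|\le4\delta\Lambda(\tau)^{1/2}k(y). \tag{2.9}$$
Also, (2.4) with $z=(v,0)$ and $h=(0,y)$ gives $|k(y)v-j(v)|\le ck(y)|y|$. Therefore the first two terms of (2.8) add up to at most $c'\tau\Lambda(\tau)^{1/2}G(y)$, with $c'$ absolute.

Choose $M\ge c'$ such that $c'\tau^{3/2}\le M+\tau^{7/4}/4$ for all $\tau\ge1$. For $\tau\le1$, inequality (2.5) is now immediate. For $\tau>1$ it follows from $\tau^{7/4}G(y)\le G(\xi)$. ∎

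## 3 Main results

**Theorem 3.1** *Consider a nonexpansive scheme on $E$. Let $R_ia=c_i+Q_ia$, where $c_i\in E$ and $Q_i\in\mathcal Q$ for $i=1,2$. Then the mapping $F$ in (2.1) is nonexpansive.*

*Proof* First, let $K:Z\to E$ and $\Psi:Z\times E\to Z$ be continuous. Let $\mathcal G$ be the set of bounded finite-rank operators $P$ such that $z\mapsto\Psi(z,c+PKz)$ is nonexpansive for every $c\in E$. We show that $\mathcal G$ is convex. Since $\Psi$ is continuous, it suffices to treat midpoints.

Suppose that $P+D$ and $P-D$ belong to $\mathcal G$. Fix $c\in E$ and $z,z'\in Z$, and put $\gamma(s)=K(z+s(z'-z))$. Apply Lemma 2.4 to the finite-dimensional curve $D\gamma$. Define
$$z^i=z+s_i(z'-z),\qquad x^0=c+PKz,\qquad x^i=x^{i-1}+(P+\epsilon_iD)(Kz^i-Kz^{i-1}).$$
The terms containing $D$ cancel, so $x^{n+1}=c+PKz'$.

The points $(Kz^{i-1},x^{i-1})$ and $(Kz^i,x^i)$ lie on the graph of one translate of $P+\epsilon_iD$. Hence
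$$\|\Psi(z^i,x^i)-\Psi(z^{i-1},x^{i-1})\|\le(s_i-s_{i-1})\|z'-z\|.$$
Summing over $i$ shows that $P\in\mathcal G$.

Next, we apply this twice. By Lemma 2.5(1), the theorem holds for $Q_1,Q_2\in\mathcal P$. Fix $R_1$ with $Q_1\in\mathcal P$, and take
$$Kz=K_2(z,R_1K_1z),\qquad \Psi(z,x)=\Phi(z,R_1K_1z,x).$$
This gives the theorem for $Q_1\in\mathcal P$ and $Q_2\in\mathcal Q$. Now fix $R_2$ with $Q_2\in\mathcal Q$, and take $K=K_1$ and $\Psi(z,x)=\Phi(z,x,R_2K_2(z,x))$. This gives the general case. ∎

**Corollary 3.2** *Let $b>\beta(E)$. Then there is $\theta\in(0,1]$ with the following property. For all $d\in E$, $v\ne0$ and $\eta>0$, there are $\xi,\zeta\in E$ with $\|\xi\|\le\frac{1+\theta}2b\|v\|$ and $\|\zeta\|\le\eta$ for which at least one of the relations*
$$d+\xi\in\mathcal Q(d+\xi+v),\qquad d\in\mathcal Q(d-\theta v+\zeta) \tag{3.1}$$
*fails.*

*Proof* Take a nonexpansive scheme with bias less than $b$. Let $\{i,l\}=\{1,2\}$ with $r_i\ge r_l$, and put $\theta=r_l/r_i$ and $w=v/r_i$. We compare the test pairs $(T_i,T_l)=(C_w,N_d)$ and $(T_i,T_l)=(C_0,N_0)$ at the same $t$. Let $\Delta$ denote the first value minus the second.

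We have $\Delta u_i=w$ and $\Delta x_l=d$. Put $\xi=\Delta x_i-d$ and $\zeta=r_l(\Delta u_l+w)$. By (2.2), these vectors satisfy the required bounds for small $t$. Moreover,
$$\Delta a_i=d+\xi+v,\qquad \Delta a_l=d-\theta v+\zeta.$$

Suppose that both relations (3.1) hold. Then $\Delta x_m=Q_m\Delta a_m$ for some $Q_m\in\mathcal Q$, $m=1,2$. So a single pair of translates of $Q_1,Q_2$ reproduces the values (2.1) at both viscosity points. For the corresponding $F$, both points are fixed by $tf+(1-t)F$, which is a strict contraction by Theorem 3.1. The points therefore coincide, and so do all their values (2.1). This contradicts $\Delta u_i=w\ne0$. ∎

**Theorem 3.3** *Let $E$ be a Banach space.*

(1) *We have $\beta(E)\le1$.*

(2) *If some $Q\in\mathcal Q$ has an eigenvalue $-\kappa<0$, then $\beta(E)\ge\kappa/10$.*

(3) *If $\dim E\ge3$, then $\beta(E)=0$ if and only if $E$ is a Hilbert space.*

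*Proof* (1) The backward-backward scheme has $Z=E$, $r_1=r_2=r$, $a_1=z$, $a_2=x_1$ and $Fz=x_2$. It is nonexpansive, and
$$z-Fz=r(u_1+u_2),\qquad x_1-x_2=ru_2.$$
For a test pair, $F$ is constant and one of the $u_i$ equals $w$. By Lemma 2.1, the bias is $1$.

(2) Let $Qv=-\kappa v$ with $\|v\|=1$. Note that $\kappa\le\|Q\|\le1$. Let $\|\xi\|\le\kappa/10$, and put
$$a=v+\xi,\qquad h=\frac{(1+\kappa)\xi-Q\xi}{2\kappa}.$$
Then $\|h\|\le3/20\le\|a\|/6$, and
$$\xi=\frac1{1+2\kappa}\,Qa+\frac{2\kappa}{1+2\kappa}\Big(\frac a2+h\Big).$$
By Lemma 2.5(3), $\xi\in\mathcal Qa$. Thus both relations (3.1) hold for $d=0$, every such $\xi$ and every $\zeta$. Corollary 3.2 excludes $\beta(E)<\kappa/10$.

(3) If $E$ is not a Hilbert space, apply (2) and Lemma 2.6. In a Hilbert space, take the Douglas–Rachford scheme, with $Z=E$, $r_1=r_2=r$ and
$$a_1=z,\qquad a_2=2x_1-z,\qquad Fz=z+x_2-x_1.$$
It is nonexpansive, and $F$ has a fixed point exactly when (1.1) is solvable [2]. Since $z-Fz=x_1-x_2=r(u_1+u_2)$, its bias is zero by Lemma 2.1. ∎

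**Theorem 3.4** *There is an absolute constant $C$ such that, for $1<p<\infty$ and $E=L_p(\mu)$ of dimension at least three,*
$$\frac1{100}\Big(1-\frac2p\Big)^2\le\beta(E)\le C\Big(1-\frac2p\Big)^2.$$
*The upper bound is met by a scheme with linear $K_1,K_2,\Phi$ and with $Z=L_p(\mu)$ or $Z=L_p(\mu;\mathbb R^2)$.*

*Proof* By Theorem 3.3 we may assume that $p\ne2$. Put $\sigma=1-2/p$.

First, we prove the lower bound. The space $E$ contains $\ell_p^3$ isometrically. Put $t=2^{2/p}$, and let $Q$ be the average of the three projections in $\mathcal P$ onto the lines through the cyclic permutations of $(1,1,-t)$. For $v=(1,1,1)$ we find
$$Qv=\frac{(2-t^{p-1})(2-t)}{3(2+t^p)}\,v=-\frac29\big(2^\sigma+2^{-\sigma}-2\big)v.$$
Since $\frac29(2^\sigma+2^{-\sigma}-2)\ge\frac29(\sigma\log2)^2\ge\sigma^2/10$, Theorem 3.3(2) applies.

Next, we prove the upper bound. If $\delta=|p-2|>\delta_0$, then $|\sigma|\ge\delta_0/(2+\delta_0)$, and the backward-backward scheme suffices. Let $\delta\le\delta_0$. Take $Z=L_p(\mu;\mathbb R^2)$, with the Euclidean norm on $\mathbb R^2$, and take $r_1=r_2=r$ and any strict contraction $f$. For $z=(v,y)$, define
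$$\begin{gathered}
x_1=J_r^{T_1}\Big(v+\frac y\delta\Big),\qquad x_2=J_r^{T_2}\Big(v-\frac y\delta\Big),\\
Fz=z+\nu h,\qquad h=\Big(x_1+x_2-2v,\ \frac{x_2-x_1}\delta-(2M+1)y\Big).
\end{gathered} \tag{3.2}$$
We show that $F$ is nonexpansive when $\nu>0$ is small enough, depending only on $p$.

Take two states. For the rest of this estimate, let $z=(v,y)$, $x_i$, $u_i$ and $h$ denote differences of the corresponding quantities, evaluated at a point of the measure space. Put
$$\xi_i=x_i-v,\qquad R=\max\{|y|,|\xi_1|,|\xi_2|\},\qquad S=ru_1j(x_1)+ru_2j(x_2).$$
Then $ru_1=y/\delta-\xi_1$ and $ru_2=-y/\delta-\xi_2$. We add (2.5) for $(y,\xi_1)$ to (2.5) for $(-y,\xi_2)$. Since $\nabla H(z)=k(y)(v,y)$, the result is
$$S+\nabla H(z)\cdot h\le-G(y)-\tfrac14G(\xi_1)-\tfrac14G(\xi_2)\le-\tfrac14G(R). \tag{3.3}$$

We have $|h|\le LR$, where $L=2M+3+2/\delta$. Assume that $\nu L\le1$. The function $s\mapsto(|z|^2+s^2)^{(p-2)/2}s$ is increasing. So (2.4) and (2.9) give, when $R>0$,
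$$H(z+\nu h)-H(z)-\nu\nabla H(z)\cdot h\le c\,k\big(\sqrt{y^2+(\nu LR)^2}\,\big)(\nu LR)^2\le2c(\nu L)^{7/4}G(R).$$
When $R=0$, the left side is zero. Choose $\nu$ so that also $2c(\nu L)^{7/4}\le\nu/4$. Together with (3.3), this yields
$$H(z+\nu h)\le H(z)-\nu S.$$
Accretivity of $T_1$ and $T_2$ gives $\int S\,d\mu\ge0$. Integrating, we see that $F$ is nonexpansive.

Finally, we compute the bias. Put $\varepsilon=(2M+1)\delta^2$ and $b=2\varepsilon/(2+\varepsilon)$. In (3.2), the equation $h=0$ is equivalent to
$$u_1+u_2=0,\qquad x_2-x_1-bru_1=0. \tag{3.4}$$
Both left sides are linear combinations of the two components of $h$.

Equations (3.4) say that $x_1=J_{br}^{T_1}x_2$ and $x_2=J_{br}^{T_2}x_1$. They are solvable for a test pair, because one resolvent is constant. Each solution gives a fixed point of $F$, determined by $v+y/\delta=x_1+ru_1$ and $v-y/\delta=x_2+ru_2$. By Lemma 2.1, $h\to0$ along the viscosity path. Hence the bias equals $b$, and $b\le\varepsilon\le6(2M+1)\sigma^2$. ∎

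**Remark 3.5** Scheme (3.2) is a rescaled, damped and under-relaxed relative of Spingarn's method of partial inverses [19]. Using resolvents with step $r$, it reproduces the backward-backward fixed points for a step of order $(p-2)^2r$, for every pair of operators. Its state space is uniformly smooth, so the viscosity iteration in Lemma 2.1 converges strongly whenever such a fixed point exists.

**Theorem 3.6** *Let $E$ be a Banach space.*

(1) *If $\beta(E)<1/2$, then $E$ is $q$-uniformly smooth for some $q>1$.*

(2) *If $E=\mathbb R\oplus_1Y$ with $Y\ne\{0\}$, then $\beta(E)=1$. In particular, $\beta(\ell_1)=1$.*

*Proof* (1) Fix $b$ with $\beta(E)<b<1/2$, and let $\theta$ be given by Corollary 3.2. Let $\Omega(s)$ be the supremum of $\|g-g'\|$ over norming functionals of unit vectors at distance at most $s$. Using norming functionals of $x+h$ and $x-h$, we get $\rho_E(t)\le\frac12t\,\Omega(4t)$ for $t<1$.

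Suppose that the conclusion fails. Then the nondecreasing function $\Omega$ is not $O(s^\gamma)$ for any $\gamma>0$. Hence it is positive, and $\liminf_{s\to0}\Omega(Ls)/\Omega(s)=1$ for every $L>1$. For a large integer $n$, choose $s<n^{-3}$ such that
$$\Omega(n^3s)\le(1+1/n)\omega,\qquad\text{where }\omega=\Omega(s).$$
Put $\sigma=ns$. Choose unit vectors $y,d$ with $\|y-d\|\le s$ and respective norming functionals $g,g_0$ with $\|g-g_0\|\ge(1-1/n)\omega$.

First, we choose $v$. The norm of $g$ on $\ker g_0$ equals $\min_\lambda\|g-\lambda g_0\|$, which is at least $\|g-g_0\|/2$. For $\lambda\ge0$ this follows from $|1-\lambda|\le\|g-\lambda g_0\|$. For $\lambda<0$ it follows from $(g-\lambda g_0)(y)\ge1$. After a small perturbation, we obtain $v$ with
$$\|v\|=\sigma,\qquad g_0(v)<0,\qquad g(v)\ge(\tfrac12-\tfrac1n)\omega\sigma.$$
By Lemma 2.5(2), the second relation in (3.1) holds whenever $\|\zeta\|\le-\theta g_0(v)$.

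Next, we show that for large $n$ the first relation holds for all $\|\xi\|\le b\sigma$. Put
$$x=d+\xi,\qquad a=x+v,\qquad h=x-y,\qquad y'=y+nh.$$
Then $\|h\|\le(b+1/n)\sigma\le\sigma$ and $x=(1-\frac1n)y+\frac1ny'$. Let $g'$ be a norming functional of $y'$. The vector $y'/\|y'\|$ is within $2n\sigma\le n^3s$ of $y$, so $\|g-g'\|\le(1+1/n)\omega$.

We have $(g-g')(y)\ge0\ge(g-g')(y')$, and both $y$ and $y'$ are within $n\sigma<1/n$ of $a$. Hence $|g(a)-g'(a)|\le2\omega/n$. Also $|g(a)-1|\le2\sigma$. Thus $g(a)$ and $g'(a)$ are positive, and $g'(a)/g(a)=1+O(\omega/n)$. The sum (2.3), multiplied by $g'(a)$, therefore equals
$$g(v)+(g-g')\Big(\big(1-\tfrac1n\big)h-\tfrac1nv\Big)+O\Big(\frac{\omega\sigma}n\Big)\ \ge\ \Big(\frac12-b-O\big(\tfrac1n\big)\Big)\omega\sigma,$$
with absolute implied constants. This is positive for large $n$. Lemma 2.5(2) gives $x\in\mathcal Qa$, which contradicts Corollary 3.2.

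(2) We first claim that for each $\gamma>0$ there is $L$ with the following property. If $x=(s,y)$ and $a=(s',y')$ satisfy
$$|s|+\|y-y'\|+\gamma\le|s'|\le4,\qquad \|y\|\ge L,$$
then $x\in\mathcal Qa$.

Fix an integer $n\ge16/\gamma$ and a norming functional $g$ of $y$. Write $x=(1-\frac1n)(0,y)+\frac1n(ns,y)$, and use the norming functionals $(\operatorname{sgn}s',g)$ and $(\operatorname{sgn}s,g)$. The weighted numerators in (2.3) are bounded, and their sum is at least
$$(1-2/n)|s'|-|s|-\|y-y'\|\ge\gamma/2.$$
Both denominators equal $\|y\|+O(1)$. So (2.3) holds for large $L$, which proves the claim.

Suppose now that $\beta(E)<b<1$, and take $\theta$ from Corollary 3.2. Choose $s_0$ with
$$\frac{1+\theta}2b-\frac12<s_0<\frac\theta2.$$
Put $v=(1,0)$ and $d=(s_0,y_0)$. For $\|\xi\|\le\frac{1+\theta}2b$, the first coordinate $s$ of $d+\xi$ stays above $-1/2$ by a fixed margin. So $|s+1|-|s|$ has a positive lower bound. Also $|s_0-\theta|>|s_0|$. By the claim, both relations (3.1) hold for all admissible $\xi,\zeta$ if $\eta$ is small and $\|y_0\|$ is large. This contradicts Corollary 3.2. ∎

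**Remark 3.7** The lower bounds concern one evaluation of each resolvent, constant steps, and a norm that does not depend on the operators. They do not exclude convergent methods with vanishing steps or inner loops. We do not decide whether $\beta$ can vanish for a non-Euclidean plane. By Theorem 3.6, such a plane would have to be $q$-uniformly smooth for some $q>1$.

## 4 Applications

We now return to exact reformulations of (1.1). A scheme is an *encoding* if, for every pair of m-accretive operators, $F$ has a fixed point exactly when $T_1+T_2$ has a zero. This is the first requirement in Ryu's definition [7]. We do not require a rule for recovering the solution.

**Theorem 4.1** *Let $\dim E\ge3$. A nonexpansive encoding with a uniformly smooth or strictly convex state space exists if and only if $E$ is a Hilbert space.*

*Proof* In a Hilbert space, take the Douglas–Rachford scheme. Conversely, consider a nonexpansive encoding. A fixed point for any pair is also a fixed point for $(N_{x_1},N_{x_2})$ and for $(C_{u_1},C_{u_2})$. Hence $x_1=x_2$ and $u_1+u_2=0$ at every fixed point.

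If $Z$ is uniformly smooth, then Lemma 2.1 and continuity show that the bias is zero. Theorem 3.3 then applies.

Let $Z$ be strictly convex, and suppose that $E$ is not a Hilbert space. By Lemma 2.6, $Qv=-\kappa v$ for some $Q\in\mathcal Q$, $v\ne0$ and $\kappa\in(0,1]$. Let $z$ and $z'$ be fixed points for $(C_0,N_0)$ and $(C_{v/r_1},N_0)$. Then
$$K_1z=0,\qquad K_1z'=v,\qquad \Phi(z,0,0)=z,\qquad \Phi(z',0,0)=z'.$$
By continuity, there is $\bar z$ on the segment $[z,z']$ such that $a=K_1\bar z$ satisfies $\|a\|=\|v-a\|$.

There is a nonzero $x\in\mathcal Qa$ with $-x\in\mathcal Q(v-a)$. If $a$ and $v-a$ are linearly dependent, then $a=v/2$, and we take $x=\kappa a$. Otherwise their span contains a unit vector $e$ with a norming functional satisfying $e^*(a)>0>e^*(v-a)$. In that case we take a small positive multiple of $e$.

Theorem 3.1, with $R_2=0$, now gives
$$\|\Phi(\bar z,x,0)-z\|\le\|\bar z-z\|,\qquad \|\Phi(\bar z,x,0)-z'\|\le\|\bar z-z'\|.$$
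Strict convexity forces $\Phi(\bar z,x,0)=\bar z$. So $\bar z$ is a fixed point for $(N_x,N_0)$, although $N_x+N_0$ has no zero. ∎

**Remark 4.2** Some assumption on $Z$ is needed in Theorem 4.1. For any $E$, take $Z=E\times E\times c_0(E\times E)$ with the maximum norm, and $r_1=r_2=1$. Use the first two coordinates as $a_1,a_2$ and leave them unchanged. Shift the sequence one place to the right and insert $\frac14(x_1-x_2,u_1+u_2)$. This is a nonexpansive encoding, but it never improves its initial guess. For this reason the bias is defined through the viscosity path.

Finally, we consider the multiplier formulation (1.2). Its coupling is not inverse strongly accretive, so it does not directly give a nonexpansive scheme. We use a separate argument, which also covers dimension two.

**Theorem 4.3** *Let $\dim E\ge2$. Then $E$ is a Hilbert space if and only if there are a Banach space $Y$, an equivalent uniformly smooth norm on $Z=E\times E\times Y$, and a continuous mapping $A:Z\to Z$ with the following properties. For all m-accretive $T_1,T_2$, and $B(x_1,x_2,y)=T_1x_1\times T_2x_2\times\{0\}$:*

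(1) *$A+B$ is accretive;*

(2) *$A+B$ has a zero if and only if $T_1+T_2$ has a zero.*

*Proof* In a Hilbert space, use (1.2) with the Hilbert product norm. Conversely, assume (1) and (2), and write $A=(A_1,A_2,A_3)$. Taking $T_1=T_2=0$ shows that $A$ is accretive. Replacing $T_i$ by $cT_i$ and letting $c\to\infty$ shows that every $B$ is accretive, and hence m-accretive.

First, we describe the norm. Let $\|e\|=1$ and $s>0$, and let $e^*$ be a norming functional of $e$. Let $(\phi_1,\phi_2,g)$ be the norming functional of $(se,0,y)$ in $Z$. Accretivity of $B$ for $T_1=\mathbb Re\times\ker e^*$ and $T_2=N_0$ gives $\phi_2=0$ and $\phi_1=\omega e^*$ for a real $\omega$. Taking $T_1=I$ gives $\omega\ge0$.

It follows that $\|(x,0,y)\|$ has derivative zero almost everywhere when $x$ moves along a planar Lipschitz arc in a sphere of $E$ centered at $0$. Since $\dim E\ge2$, this norm depends only on $\|x\|$ and $y$. Therefore $\omega$ and $g$ depend only on $s$ and $y$. Taking $y=0$, we also see that $E$ is smooth, so $e^*$ is unique.

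Next, we show that for unit vectors $e_1,\dots,e_m$,
$$e_1+\dots+e_m=0\quad\Longrightarrow\quad e_1^*+\dots+e_m^*=0. \tag{4.1}$$
A zero $(x_1,x_2,y)$ of $A+B$ is also a zero for the pair $(N_{x_1},N_{x_2})$, so (2) gives $x_1=x_2$. Fix $w\in E$ and put $A^\lambda=A+\lambda I$. For $u\in\{0,w\}$, apply Lemma 2.2 to the pair $(C_{-u},N_0)$. We obtain points $z_\lambda^u=(x_\lambda^u,0,y_\lambda^u)$ such that
$$A_1^\lambda z_\lambda^u=u,\qquad A_3^\lambda z_\lambda^u=0,\qquad z_\lambda^u\to(0,0,y^u)\quad\text{as }\lambda\downarrow0.$$

Put $s=\|x_\lambda^w-x_\lambda^0\|+\lambda$ and $n=m+2$. Since the unit sphere is connected, every vector of norm at most two is a sum of two unit vectors. Choose unit vectors $e_{m+1},e_{m+2}$, depending on $\lambda$, with sum $(x_\lambda^w-x_\lambda^0)/s$. For a cyclic shift $\pi$ of $1,\dots,n$, define
$$z_k=z_\lambda^0+\Big(s\sum_{i\le k}e_{\pi(i)},\ 0,\ \frac kn(y_\lambda^w-y_\lambda^0)\Big),\qquad 0\le k\le n.$$
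Then $z_n=z_\lambda^w$, and all increments $z_k-z_{k-1}$ have the same $\omega$ and $g$. Accretivity of $A$ gives
$$\omega\,e_{\pi(k)}^*(A_1^\lambda z_k-A_1^\lambda z_{k-1})+g(A_3^\lambda z_k-A_3^\lambda z_{k-1})\ge\lambda\|z_k-z_{k-1}\|>0.$$
On summing over $k$, the terms containing $g$ cancel. Since $\omega\ge0$, we obtain
$$\sum_{k=1}^ne_{\pi(k)}^*(A_1^\lambda z_k-A_1^\lambda z_{k-1})>0. \tag{4.2}$$

As $\lambda\downarrow0$, each $A_1^\lambda z_k$ converges to a vector $c_k$ that does not depend on $\pi$. Here $c_0=0$ and $c_n=w$. Adding (4.2) over all cyclic shifts gives $\liminf_{\lambda\downarrow0}\sum_{i=1}^ne_i^*(w)\ge0$. Hence $\sum_{i=1}^me_i^*(w)\ge-2\|w\|$. The same bound applies when the list $e_1,\dots,e_m$ is repeated arbitrarily often, so $\sum_{i=1}^me_i^*(w)\ge0$. Since $w$ is arbitrary, (4.1) follows.

Finally, every vector is a finite sum of unit vectors, and $(-e)^*=-e^*$. By (4.1), the formula $L(\sum e_i)=\sum e_i^*$ therefore defines an additive mapping $L:E\to E^*$. It is bounded by two on the unit ball, so it is linear. Thus $\|x\|^2=\langle x,Lx\rangle$ is a quadratic form, and $E$ is a Hilbert space. ∎
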